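# On the Convergence of Fictitious Play: A Linear Dependence Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play (FP) converges on zero-sum games and on identical interest games. Chen et al. (2022) proved that if a bimatrix game is strategically equivalent to a game of either kind, then FP also converges on every mixture $\lambda\mathbf P+(1-\lambda)\mathbf H$ of its potential and harmonic components. We give a simpler proof. Modulo additively separable matrices, the two payoff matrices of such a game lie on one line through the origin, and so do those of every mixture. One substitution then reduces convergence to the classical cases. We also show that the tie-breaking convention used in the original proof is needed for at most two values of $\lambda$, and that it cannot be dropped.

## 1 Introduction

In fictitious play (FP) [Brown, 1951], each player repeatedly best responds to the frequencies of her opponent's past actions. These frequencies approach the set of Nash equilibria (NE) in zero-sum games [Robinson, 1951] and in identical interest games [Monderer and Shapley, 1996].

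However, convergence can fail once competition and cooperation are mixed [Shapley, 1964]. Chen et al. [2022, Theorem 3] found a family of mixtures on which it survives. They start from a game that is strategically equivalent to a zero-sum or an identical interest game, and reweight the potential and harmonic parts of its Hodge Decomposition.

Their proof treats the two hypotheses separately. For each, it solves a system of matrix equations and expands the mixture using six coefficient functions. The remainder is identified as a zero-sum equivalent potential game, using the description in Hwang and Rey-Bellet [2020], and is then absorbed by a closure lemma.

**Our techniques and results.** We replace this calculation by one observation. After matrices of the form $(x_i+y_j)$ are factored out, reweighting the components cannot enlarge the span of the two payoff matrices. Under either hypothesis, that span has dimension at most one. This gives the following.

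- We prove the theorem of Chen et al. and their Corollary 1 together, in two short steps. The proof needs no coefficient functions, no second decomposition, no closure lemma and no separation of the hypotheses.
- We locate the values of $\lambda$ at which a mixture can pass between competition and cooperation. At all other values, ties may be broken arbitrarily.
- We give a $2\times2$ example showing that a tie-breaking convention is necessary at such a threshold.

Like the original proof, ours ends with the theorems of Robinson and of Monderer and Shapley. Appendix A proves both, so no result on FP has to be taken on trust.

**Related works.** The closest work is Chen et al. [2022], which contains the only earlier proof we know. The plan of reducing a mixture to a zero-sum, identical interest or dominant strategy game is theirs, and the linear dependence we isolate is implicit in their formulas.

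Comparing payoffs modulo separable matrices is a known way to recognize zero-sum equivalent and potential games; see Hofbauer and Sigmund [1998, Section 11.2], Hwang and Rey-Bellet [2016], and Heyman and Gupta [2019]. The substitution in Lemma 1 is a form of this criterion, and we do not claim it as new. Monderer and Sela [1996] showed that unrestricted tie-breaking can destroy convergence in a $2\times2$ game. Our example places that phenomenon inside the family studied here.

**Paper organization.** Section 2 fixes notation. Section 3 contains the proof and the thresholds. Section 4 gives the non-convergent example, and Section 5 concludes.

## 2 Background

We write $\mathbf 1_n$ for the all-one vector, $\mathbf e_i$ for a standard basis vector, and $\Delta_n$ for the probability simplex in $\mathbb R^n$.

### 2.1 Games and equilibria

A game is a pair $\mathbf G=(A,B)$ of real $m\times n$ matrices. Games are added and scaled componentwise. The best responses to $\mathbf q\in\Delta_n$ and $\mathbf p\in\Delta_m$ are

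$$\mathrm{BR}_1(\mathbf q)=\arg\max_i\,(A\mathbf q)_i,\qquad \mathrm{BR}_2(\mathbf p)=\arg\max_j\,(\mathbf p^\top B)_j .$$

The pair $(\mathbf p,\mathbf q)$ is an NE if $\mathbf p$ is supported on $\mathrm{BR}_1(\mathbf q)$ and $\mathbf q$ is supported on $\mathrm{BR}_2(\mathbf p)$.

### 2.2 Classes of games and their relations

**Definition 1.** A matrix is *separable* if it equals $\mathbf x\mathbf 1_n^\top+\mathbf 1_m\mathbf y^\top$ for some $\mathbf x\in\mathbb R^m$, $\mathbf y\in\mathbb R^n$. We use the following classes of games.

1. $\mathcal I$ consists of the *identical interest* games $(M,M)$.
2. $\mathcal Z$ consists of the *zero-sum* games $(M,-M)$.
3. $\mathcal E$ consists of the *non-strategic* games $(\mathbf 1_m\mathbf y^\top,\mathbf x\mathbf 1_n^\top)$.
4. $\mathcal N$ consists of the *normalized* games, in which each column of $A$ and each row of $B$ sums to zero.
5. $\mathcal D$ consists of the games with at least one separable payoff matrix.

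The games $(A,B)$ and $(\alpha A,\beta B)+\mathbf E$, with $\alpha,\beta>0$ and $\mathbf E\in\mathcal E$, are *strategically equivalent*. They have the same best responses, because against a fixed belief the payoffs of a player's actions undergo a common increasing affine map. We write $\mathcal S(\mathcal Z)$ and $\mathcal S(\mathcal I)$ for the games strategically equivalent to a member of $\mathcal Z$ and of $\mathcal I$, respectively.

### 2.3 Fictitious play in discrete time

An FP sequence starts from any $(\mathbf p(0),\mathbf q(0))\in\Delta_m\times\Delta_n$. In round $t\ge1$ the players choose $i_t\in\mathrm{BR}_1(\mathbf q(t-1))$ and $j_t\in\mathrm{BR}_2(\mathbf p(t-1))$, and the beliefs become

$$\mathbf p(t)=\frac1t\sum_{r=1}^t\mathbf e_{i_r},\qquad \mathbf q(t)=\frac1t\sum_{r=1}^t\mathbf e_{j_r}.$$

As usual, the sequence *converges* if all its limit points are NE. Equivalently, its distance to the set of NE tends to zero. Convergence to a single point cannot be required, since in some zero-sum games it fails under every tie-breaking rule [Moon, 2026].

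Chen et al. [2022, Section 3.1] fix a tie-breaking rule, so that a player with dominant actions keeps repeating one of them. We assume only this consequence of their convention:

> **(T)** A player whose best response set does not depend on her belief chooses the same action in every round.

All other ties may be broken arbitrarily. A game has the *fictitious play property* (FPP) if every FP sequence obeying (T) converges. Section 4 shows that the theorem of Chen et al. would be false with (T) removed. The classical cases do not need it.

**Theorem 1** [Robinson, 1951; Monderer and Shapley, 1996]. *Every FP sequence of a game in $\mathcal Z\cup\mathcal I$ converges, however ties are broken.*

## 3 Convergence on mixtures of cooperation and competition

Section 3.1 contains the whole proof of the main theorem. Section 3.2 describes how the mixture changes with $\lambda$.

### 3.1 Proof of convergence by linear dependence

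The Hodge Decomposition [Candogan et al., 2011] writes every game uniquely as $\mathbf G=\mathbf P+\mathbf H+\mathbf E$, where

$$\mathbf P\in\mathcal N\cap(\mathcal I+\mathcal E),\qquad \mathbf H=(nZ,-mZ)\in\mathcal N,\qquad \mathbf E\in\mathcal E,$$

for some matrix $Z$. Here $\mathbf P$ is the potential component and $\mathbf H$ is the harmonic component. The following statement combines Theorem 3 and Corollary 1 of Chen et al. [2022].

**Theorem 2.** *Let $\mathbf G\in\mathcal S(\mathcal Z)\cup\mathcal S(\mathcal I)\cup\mathcal D$ have Hodge Decomposition $\mathbf P+\mathbf H+\mathbf E$. Then $\mathbf G(\lambda)=\lambda\mathbf P+(1-\lambda)\mathbf H$ has FPP for every $\lambda\in\mathbb R$.*

The separable matrices form a linear subspace of $\mathbb R^{m\times n}$. Write $[X]$ for the class of a matrix $X$ in the quotient by this subspace. We need one lemma.

**Lemma 1.** *If $[A]$ and $[B]$ are linearly dependent, then $(A,B)$ has FPP.*

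*Proof.* Exchanging the players if necessary, write $B=cA+\mathbf x\mathbf 1_n^\top+\mathbf 1_m\mathbf y^\top$ with $c\in\mathbb R$, and put

$$K=cA+\mathbf 1_m\mathbf y^\top=B-\mathbf x\mathbf 1_n^\top. \tag{1}$$

If $c\ne0$, then (1) shows that $(A,B)$ is strategically equivalent to $(\operatorname{sgn}(c)K,\,K)\in\mathcal Z\cup\mathcal I$. The two games have the same FP sequences and the same NE, so Theorem 1 applies.

If $c=0$, then $\mathrm{BR}_2(\mathbf p)=\arg\max_j y_j$ for all $\mathbf p$. By (T), player 2 repeats one action $j$ from this set, and from round 2 on player 1 best responds to $\mathbf e_j$. So every limit point is an NE. ∎

*Proof of Theorem 2.* Write $\mathbf G=(A,B)$ and let $L$ be the span of $[A]$ and $[B]$. By hypothesis, either both classes are multiples of one class $[M]$, or one of them is zero. Hence $\dim L\le1$.

In each of $\mathbf P$ and $\mathbf E$, the two payoff matrices differ by a separable matrix. Subtracting the second payoff matrix from the first in $\mathbf G=\mathbf P+\mathbf H+\mathbf E$ therefore gives

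$$[A]-[B]=(m+n)[Z]. \tag{2}$$

Thus $[Z]\in L$, so the payoff matrices of $\mathbf G$, $\mathbf H$ and $\mathbf E$ all have their classes in $L$. By linearity, the same holds for $\mathbf P=\mathbf G-\mathbf H-\mathbf E$ and for $\mathbf G(\lambda)$. Any two elements of $L$ are linearly dependent, so Lemma 1 applies to $\mathbf G(\lambda)$. ∎

### 3.2 Thresholds between cooperation and competition

The proof did not need to know where on $L$ the mixture lies, but (2) gives this too.

**Corollary 1.** *Let $\mathbf G\in\mathcal S(\mathcal Z)\cup\mathcal S(\mathcal I)$. For all but at most two real $\lambda$, the game $\mathbf G(\lambda)$ lies in $\mathcal S(\mathcal Z)\cup\mathcal S(\mathcal I)$, and all its FP sequences converge, whether or not they obey (T).*

*Proof.* Write $[A]=a[M]$ and $[B]=b[M]$ with $ab\neq0$. We have $\mathbf G(\lambda)=\lambda(\mathbf G-\mathbf E)+(1-2\lambda)\mathbf H$. By (2), its payoff matrices have classes $a_\lambda[M]$ and $b_\lambda[M]$, where

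$$a_\lambda=\lambda a+(1-2\lambda)\frac{n(a-b)}{m+n},\qquad b_\lambda=\lambda b-(1-2\lambda)\frac{m(a-b)}{m+n}.$$

These affine functions are nonzero at $\lambda=\frac12$, so each has at most one zero. Away from the zeros, use (1) with $c=b_\lambda/a_\lambda$. It places $\mathbf G(\lambda)$ in $\mathcal S(\mathcal Z)$ if $a_\lambda b_\lambda<0$ and in $\mathcal S(\mathcal I)$ if $a_\lambda b_\lambda>0$. Theorem 1 gives convergence. ∎

**Example 1.** The game in Example 1 of Chen et al. [2022] has the form $(2M,-3M)$ with $m=n=3$. Here $a_\lambda=(5-6\lambda)/2$ and $b_\lambda=(4\lambda-5)/2$. The mixture lies in $\mathcal S(\mathcal I)$ for $\frac56<\lambda<\frac54$, and in $\mathcal S(\mathcal Z)$ for $\lambda<\frac56$ or $\lambda>\frac54$. This recovers the threshold $\frac56$ that they found in $[0,1]$ with a recognition algorithm.

## 4 Analysis of a non-convergent example

We show that (T) cannot be removed from Theorem 2, even for $\mathbf G\in\mathcal S(\mathcal I)$. Let

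$$M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \mathbf G=(M,3M)=\underbrace{(2M,2M)}_{\mathbf P}+\underbrace{(-M,M)}_{\mathbf H}.$$

Then $\mathbf G(\frac13)=(0,\frac43M)$. Player 1 is always indifferent, and player 2 copies the action that player 1 has used more often. In rounds $4^{k-1}<t\le4^k$, for $k\ge1$, let player 1 choose action 1 if $k$ is odd and action 2 if $k$ is even.

Take $N=4^k$ with $k$ odd. For $N/2<t\le N$ we have $p_1(t)\ge(t-N/4)/t>\frac12$, so $j_{t+1}=1$. Hence $q_1(4N)\ge\frac18$. On the other hand, $p_2(4N)\ge\frac34$. Some limit point therefore has $p_2\ge\frac34$ and $q_1\ge\frac18$. It is not an NE, since action 2 is player 2's only best response there.

## 5 Conclusion and future work

The convergence theorem of Chen et al. rests on a single property: linear dependence of the payoff matrices modulo separable matrices. This property implies FPP and is preserved when the Hodge components are reweighted. When the two classes are independent, as in the Shapley game, this reduction is unavailable. Deciding which of those mixtures have FPP calls for other methods.

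## A Proof of Theorem 1 in Section 2

This appendix is included only for completeness, since Chen et al. cite the same two results without proof. The ideas are known. The derivative identities come from the continuous-time analysis of Harris [1998] and Hofbauer and Sorin [2006]. The estimate on the common payoff comes from Monderer and Shapley [1996].

*Proof.* Let $(\mathbf p,\mathbf q)$ be the limit of $(\mathbf p(T),\mathbf q(T))$ along some sequence $T\to\infty$. Define paths on $[0,1]$ by

$$\xi_T(t/T)=\frac tT\,\mathbf p(t),\qquad \eta_T(t/T)=\frac tT\,\mathbf q(t)\qquad(t=0,\dots,T),$$

with linear interpolation in between. The coordinates of each path are nondecreasing and 1-Lipschitz, and they sum to $s$ at time $s$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to paths $\xi,\eta$ with the same properties. These start at $0$ and end at $\mathbf p,\mathbf q$. Put

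$$u(s)=\max_i\,(A\eta(s))_i,\qquad v(s)=\max_j\,(\xi(s)^\top B)_j.$$

We have $u(1)\ge\mathbf p^\top A\mathbf q$ and $v(1)\ge\mathbf p^\top B\mathbf q$, and equality in both means that $(\mathbf p,\mathbf q)$ is an NE. So it suffices to prove

$$u(1)+v(1)=\mathbf p^\top(A+B)\mathbf q. \tag{3}$$

The functions $\xi,\eta,u,v$ are Lipschitz, so they are all differentiable at almost every $s\in(0,1)$. Fix such an $s$, and note that $\xi'(s)\in\Delta_m$. For each action $i$ there are two possibilities.

- Suppose $(A\eta(s))_i<u(s)$. By uniform convergence, there is a neighborhood of $s$ such that, for all large $T$ in the subsequence, $i\notin\mathrm{BR}_1(\mathbf q(t))$ whenever $t/T$ lies in it. So $\xi_i$ is constant near $s$, and $\xi_i'(s)=0$.
- Suppose $(A\eta(s))_i=u(s)$. The nonnegative function $u-(A\eta)_i$ then has a minimum at $s$, so $(A\eta'(s))_i=u'(s)$.

Average over $i$ with weights $\xi_i'(s)$, and argue likewise for player 2. Almost everywhere, this gives

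$$u=\xi'^\top A\eta,\qquad v=\xi^\top B\eta',\qquad u'+v'=\xi'^\top(A+B)\eta'. \tag{4}$$

*Zero-sum games.* If $B=-A$, then (4) shows that the Lipschitz function $u+v$ is constant. It vanishes at $0$, which proves (3).

*Identical interest games.* If $B=A$, let $\phi(t)=\mathbf p(t)^\top A\mathbf q(t)$ and $\kappa=\max_{i,j}|A_{ij}|$. Expand $\phi(t)$ using

$$\mathbf p(t)=\mathbf p(t-1)+\frac{\mathbf e_{i_t}-\mathbf p(t-1)}t,\qquad \mathbf q(t)=\mathbf q(t-1)+\frac{\mathbf e_{j_t}-\mathbf q(t-1)}t.$$

The two terms with factor $1/t$ are nonnegative, because $i_t$ and $j_t$ are best responses. Hence $\phi(t)\ge\phi(t-1)-4\kappa/t^2$. The sequence $\phi(t)+\sum_{r=1}^t4\kappa/r^2$ is thus nondecreasing and bounded. So $\phi(t)$ converges, necessarily to $\mathbf p^\top A\mathbf q$.

It follows that $\xi(s)^\top A\eta(s)=s^2\,\mathbf p^\top A\mathbf q$ for all $s$. Differentiating and using (4), we get $u(s)+v(s)=2s\,\mathbf p^\top A\mathbf q$ almost everywhere. By continuity this holds at $s=1$, which proves (3). ∎
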